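# Risk Bounds for Kernel Machines under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast norm-constrained linear predictors in a Hilbert space can be learned with a Lipschitz loss from one trajectory of a strongly mixing (α-mixing) process. Nothing is assumed about the dimension, the smoothness of the kernel, or the marginal law. Under geometric mixing the generalization error is $O(\log n/\sqrt n)$, the i.i.d. rate up to a logarithm. The best rate previously known in this generality was $n^{-1/4}$, for convex losses. When the mixing coefficients decay like $\exp(-k^\gamma)$ with $\gamma<1$, the minimax excess risk with $m\ge n$ outputs has exact order $\min\{1,\sqrt{\log m/n^\gamma}\}$. Under algebraic mixing of any order it decays only logarithmically, even with one output. Neither slowdown occurs under β-mixing.

## 1. Introduction

Kernel machines, among them support vector machines (SVMs), learn a linear predictor of small norm in a Hilbert space of features. Their theoretical appeal rests on three facts about i.i.d. samples of size $n$. First, for every Lipschitz loss, training and test errors differ by $O(n^{-1/2})$ uniformly over a ball, whatever the dimension (Bartlett and Mendelson, 2002). Second, this remains true up to logarithms for predictors with many outputs, if the loss is Lipschitz for the maximum norm (Lei et al., 2019). Third, for convex losses, regularization with parameter $\lambda$ has estimation error $O(1/(\lambda n))$ (Sridharan et al., 2008).

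For time series, such guarantees are usually obtained under ***β-mixing***, which lets one replace distant blocks of data by independent copies (Yu, 1994; Mohri and Rostamizadeh, 2008). This costs only logarithmic factors when the coefficients decay like $\exp(-k^\gamma)$, and it gives polynomial rates when they decay algebraically. However, β-mixing is sensitive to the dimension, and it fails for simple functional autoregressions. The weaker ***α-mixing*** condition of Rosenblatt (1956) covers these examples but provides no such coupling.

Known results under α-mixing give up either generality or speed. Steinwart and Christmann (2009) and Hang and Steinwart (2014) need covering numbers in the supremum norm, which may be infinite for a bounded kernel. Sun and Wu (2010) avoid capacity assumptions by using the algebraic form of the square loss. Steinwart, Hush, and Scovel (2009) treat general bounded kernels and convex Lipschitz losses by a stability argument, which requires at least $n\lambda_n^2\to\infty$ and yields at best the rate $n^{-1/4}$. To our knowledge, it has remained open whether the dimension-free i.i.d. guarantees hold under α-mixing.

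The main contribution of this paper is to show that *they hold under geometric α-mixing, up to logarithms, and fail under every stretched exponential or algebraic mixing rate*. With many outputs we identify the minimax rate in all three regimes. With one output we identify it under geometric mixing, and in the other two regimes we prove upper and lower bounds of the same type whose exponents do not match.

The upper bounds use Gaussian perturbations of the predictor, as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002), at several scales, as in PAC-Bayesian chaining (Audibert and Bousquet, 2007). The lower bounds come from a stationary process that mixes at the prescribed rate while staying for a long time in a random hyperplane.

We proceed in the following order:

- Section 2 introduces mixing coefficients and kernel machines.
- Section 3 formulates the learning problem and three alternative dependence assumptions.
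- Section 4 states the upper bounds, the lower bounds, and the minimax rates. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation

Let $H=\ell^2$, which contains a copy of every separable Hilbert space. For $W=(w_1,\dots,w_m)\in H^m$ and $x\in H$, put $\|W\|^2=\sum_i\|w_i\|^2$ and $Wx=(\langle w_i,x\rangle)_{i\le m}$. Set $\kappa=\sqrt{2\log(2m)}$, so that $\mathbb E\|\zeta\|_\infty\le\kappa$ for a standard Gaussian vector $\zeta\in\mathbb R^m$. The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $\nu f=\int f\,d\nu$. The standard bilinear form on $\mathbb F_2^D$ is written $v\cdot w$.

The positive constants $c,C$, and the meaning of "$n$ large", depend only on the parameters $b,\gamma,p$ of Section 3.2.

### 2.2 Strongly mixing processes

For a strictly stationary process $(Z_t)_{t\in\mathbb Z}$, define
$$\alpha(k)=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(Z_t,t\le0),\ B\in\sigma(Z_t,t\ge k)\big\}.$$
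Let $U,V$ be measurable for these two σ-algebras, respectively. If they take values in intervals of lengths $l,l'$, integration over level sets gives
$$|\mathrm{Cov}(U,V)|\le ll'\alpha(k).\tag{1}$$
If they take values in the unit ball of a separable Hilbert space, then, with an absolute constant (Dehling and Philipp, 1982),
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\alpha(k).\tag{2}$$

### 2.3 Kernel machines and loss functions

An observation is $z=(x,y)$, where the feature vector $x$ lies in the unit ball of $H$ and the label $y$ lies in a standard Borel space. A ***loss*** is a measurable function $L(u,y)$, $u\in\mathbb R^m$, such that
$$|L(u,y)-L(u',y)|\le\|u-u'\|_\infty .$$
For $m=1$ this includes the hinge, logistic, absolute, and ramp losses. Up to a factor of two, it also includes the multiclass hinge and cross-entropy losses.

## 3. The learning problem for kernel machines

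### 3.1 General setup

We observe $Z_1,\dots,Z_n$ from a stationary process $Z_t=(X_t,Y_t)$ with marginal law $P$. Let $P_n$ be the empirical measure and $f_W(x,y)=L(Wx,y)-L(0,y)$. The ***risk***, the ***empirical risk***, and their largest gap are
$$R(W)=Pf_W,\qquad \widehat R_n(W)=P_nf_W,\qquad \Delta_n=\sup_{\|W\|\le1}|\widehat R_n(W)-R(W)|\le2 .$$
Other radii and Lipschitz constants are covered by rescaling.

A learner maps the sample to a bounded measurable predictor $\widehat h:H\to\mathbb R^m$, not necessarily linear, whose risk is defined in the same way. The ***minimax excess risk*** is
$$\mathcal M_n(m)=\sup_L\ \inf_{\widehat h}\ \sup_{Z}\ \Big(\mathbb E R(\widehat h)-\inf_{\|W\|\le1}R(W)\Big),$$
where $Z$ ranges over the processes that satisfy the chosen assumption below. Approximate empirical risk minimization gives
$$\mathcal M_n(m)\le2\sup_{L,Z}\mathbb E\Delta_n.\tag{3}$$

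### 3.2 Dependence assumptions

Each assumption requires $\alpha(k)\le a(k)$ for all $k\ge1$. The constant $b>0$ is fixed.

**Assumption 1 (geometric).** $a(k)=e^{-bk}$.

**Assumption 2 (stretched exponential).** $a(k)=\exp(-bk^\gamma)$, with $0<\gamma<1$.

**Assumption 3 (algebraic).** $a(k)=bk^{-p}$, with $p>0$.

**Example (functional autoregression).** Let the coordinates of $U_t\in\mathbb R^{\mathbb N}$ be independent stationary standard Gaussian AR(1) processes with coefficient $\rho\in(0,1)$. The maximal correlation at lag $k$ is $\rho^k$, so every process $Z_t=\phi(U_t)$ satisfies Assumption 1 with $b=\log(1/\rho)$. By the law of large numbers across coordinates, the law of $(U_0,U_k)$ is singular to the product of its marginals. Hence $U$ is not β-mixing.

## 4. Main Results

### 4.1 Bounding the uniform deviation

The first result reduces a supremum over the ball to moment bounds for one bounded function. It replaces symmetrization and contraction, and assumes no independence.

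**Proposition 1.** *Let $\nu$ be a random signed measure on the observation space with total variation at most $2$, and let $\mu(q)=\sup_{|f|\le1}\|\nu f\|_q$. For all $r\ge1$ and all integers $J\ge0$,*
$$\Big\|\sup_{\|W\|\le1}|\nu f_W|\Big\|_r\le\kappa\Big(2^{1-J}+3\sum_{j=0}^J2^{-j}\mu(r+4^j)\Big).$$

### 4.2 Risk bounds for kernel machines

Put $\varepsilon_n=\kappa n^{-1/2}\log n$ under Assumption 1, and $\varepsilon_n=\kappa n^{-\gamma/2}$ under Assumption 2.

**Theorem 2.** *Let $n$ be large.*

**(i)** *Under Assumption 1 or 2, $\mathbb E\Delta_n\le C\varepsilon_n$, and for every $\delta\in(0,1)$,*
$$\mathbb P\big(\Delta_n\le C\varepsilon_n\sqrt{\log(e/\delta)}\big)\ge1-\delta .$$

**(ii)** *Under Assumption 3, $\mathbb E\Delta_n\le C\kappa\sqrt{\log\log n}/\log n$.*

**Corollary 3 (SVMs).** *Suppose that Assumption 1 or 2 holds and that $L$ is convex in $u$. For $\lambda>0$, let $\widehat W$ minimize $\widehat R_n(W)+\lambda\|W\|^2$ over $H^m$. For large $n$, with probability at least $1-\delta$,*
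$$R(\widehat W)+\lambda\|\widehat W\|^2\le\min_W\big(R(W)+\lambda\|W\|^2\big)+\frac{C\varepsilon_n^2\log(e/\delta)}{\lambda}.$$

For fixed $m$ and geometric mixing, the risk of the SVM therefore converges in probability to $\inf_WR(W)$ whenever $\lambda_n\to0$ and $n\lambda_n/\log^2n\to\infty$.

With one output, Theorem 2 can be improved for slowly mixing processes.

**Proposition 4.** *Let $m=1$ and let $n$ be large. Then $\mathbb E\Delta_n\le C(\log^2n/n)^{\gamma/(1+2\gamma)}$ under Assumption 2, and $\mathbb E\Delta_n\le C/\log n$ under Assumption 3.*

### 4.3 Lower bounds and minimax rates

The span of $n$ i.i.d. vectors in $\mathbb F_2^D$ misses a fresh draw with probability at most $D/(n+1)$. Strong mixing allows very different behavior.

**Proposition 5.** *Fix Assumption 2 or 3, and let $n\ge2$. There is a stationary process $(V_t)$ in $\mathbb F_2^D$ that satisfies this assumption, with $D\le Cn^\gamma$ or $D\le C\log^2n$, respectively, such that*
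$$\mathbb P\big(V^*\notin\mathrm{span}(V_1,\dots,V_n)\big)\ge\tfrac14 .$$
*Here $V^*$ has the law of $V_0$ and is independent of the process.*

**Theorem 6.** *Let $n$ be large. The following bounds hold for $\mathcal M_n(m)$, and also for $\sup_{L,Z}\mathbb E\Delta_n$.*

**(i)** *Under Assumption 1, for every $m$,*
$$cn^{-1/2}\le\mathcal M_n(m)\le C\kappa n^{-1/2}\log n .$$

**(ii)** *Under Assumption 2, for $m\ge n$,*
$$c\min\Big\{1,\sqrt{\frac{\log m}{n^\gamma}}\Big\}\le\mathcal M_n(m)\le C\min\Big\{1,\sqrt{\frac{\log m}{n^\gamma}}\Big\},$$
*and for one output,*
$$cn^{-\min\{\gamma,1/2\}}\le\mathcal M_n(1)\le C\min\big\{n^{-\gamma/2},(\log^2n/n)^{\gamma/(1+2\gamma)}\big\}.$$

**(iii)** *Under Assumption 3, for $m\ge\log^3n$,*
$$c\min\Big\{1,\frac{\sqrt{\log m}}{\log n}\Big\}\le\mathcal M_n(m)\le C\,\frac{\sqrt{\log m\,\log\log n}}{\log n},$$
*and for one output, $c/\log^2n\le\mathcal M_n(1)\le C/\log n$.*

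The lower bounds derived from Proposition 5 use nonconvex losses. In (iii) with $p>1$ this is unavoidable, since stability then gives the excess risk $n^{-1/4}$ for convex losses. Uniform convergence, however, is slow even for the standard SVM loss.

**Corollary 7.** *Let $m=1$, $L(u,y)=(1-yu)_+$, and $n\ge2$. For every $b,p>0$ there is a process satisfying Assumption 3 such that*
$$\mathbb E\sup_{\|W\|\le4}|\widehat R_n(W)-R(W)|\ge c/\log^4n .$$

For the linear loss $-yu$, with $y=\pm1$ and $p>1$, the same quantity is $O(n^{-1/2})$ by (2). Thus composing with a Lipschitz function can turn a parametric rate into a logarithmic one.

## 5. Appendices

### 5.1 Preliminary results

In the proofs of Proposition 1, Theorem 2, and Proposition 4 we make two reductions. First, we replace $L(u,y)$ by $L(\bar u,y)-L(0,y)$, where $\bar u$ is $u$ clipped coordinatewise to $[-1,1]$. This preserves the Lipschitz property and every $f_W$ with $\|W\|\le1$, and it gives $|L|\le1$. Second, we take $H=\mathbb R^N$. This suffices by monotone convergence, because the supremum over the ball is the increasing limit of the suprema over its coordinate sections, and no bound will depend on $N$.

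Let $G$ be an $m\times N$ standard Gaussian matrix independent of the data, and define
$$L_s(u,z)=\mathbb E_\zeta L(u+s\|x\|\zeta,y).$$
Since $Gx$ has the law of $\|x\|\zeta$,
$$|L_s-L_0|\le\kappa s,\qquad \mathbb E_GL_t((W+sG)x,z)=L_{\sqrt{s^2+t^2}}(Wx,z).\tag{4}$$

**Lemma 8.** *For bounded measurable $F$, $\|W\|\le1$, $s>0$, and $q>1$,*
$$\mathbb E_G|F(W+sG)|\le e^{1/(2(q-1)s^2)}\big(\mathbb E_G|F(sG)|^q\big)^{1/q}.$$

**Proof.** The left side equals $\mathbb E_G[|F(sG)|\exp(\langle W,G\rangle/s-\|W\|^2/(2s^2))]$. The exponential factor has $L^{q/(q-1)}$ norm $\exp(\|W\|^2/(2(q-1)s^2))$. Apply Hölder's inequality. ∎

**Lemma 9.** *Let $\mu_n(q)=\sup_{|f|\le1}\|(P_n-P)f\|_q$, with $q\ge1$ and $n\ge4$.*

**(i)** *Under Assumption 1, $\mu_n(q)\le C(\sqrt{q/n}+q\log^2n/n)$.*

**(ii)** *Under Assumption 2, $\mu_n(q)\le C(q/n^\gamma)^{1/(1+\gamma)}$.*

**Proof.** Let $S_k=\sum_{t=1}^k(f(Z_t)-Pf)/2$. Its summands are centered and bounded by one.

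(i) For such sums, Theorem 1 of Merlevède, Peligrad, and Rio (2009) gives
$$\mathbb P(|S_n|\ge x)\le2\exp\Big(-\frac{cx^2}{n+x\log n\log\log n}\Big).$$
Integrating this tail proves the claim.

(ii) We adapt the dyadic argument of the same authors. The claim is trivial if $q>n^\gamma$. Otherwise set
$$y=(qn)^{\gamma/(1+\gamma)}\in[1,n],\qquad\theta=y/n,\qquad\Lambda(k)=\log\mathbb Ee^{\theta S_k}\ge0 .$$
Split $k=k_1+k_2$. Shifting the second block forward by $g$ steps changes its sum by at most $2g$. Stationarity, (1), and $\Lambda\ge0$ therefore give
$$\Lambda(k)\le\Lambda(k_1)+\Lambda(k_2)+2\theta g+\alpha(g)e^{\theta k}.\tag{5}$$

Halve $[1,n]$ recursively down to depth $I=\lfloor\log_2y\rfloor$. An interval at depth $i$ has length $k$ with $\theta k\le2^{1-i}y$. At that depth use
$$g_i=\big\lceil\big((2^{1-i}y+\log n)/b\big)^{1/\gamma}\big\rceil ,$$
which makes the last term of (5) at most $1/n$. There are fewer than $n$ splits.

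At depth $I$ we have $|\theta S_k|\le4$. Since $e^x\le1+x+4x^2$ on $[-4,4]$, it follows that $\Lambda(k)\le4\theta^2\mathrm{Var}(S_k)\le C\theta^2k$. Summing over the tree and using $\gamma<1$,
$$\Lambda(n)\le1+C\theta y+2\theta\sum_{i<I}2^ig_i\le1+C\theta\big(y^{1/\gamma}+y(\log n)^{1/\gamma}\big).$$
Because $y\ge n^{\gamma/(1+\gamma)}$, we have $(\log n)^{1/\gamma}\le Cy^{1/\gamma-1}$. Hence $\Lambda(n)\le1+Cy^{1+1/\gamma}/n=1+Cq$.

The same holds for $-f$. The inequality $|x|^q\le q^q(e^x+e^{-x})$ now gives $\|S_n/n\|_q\le Cq/y$, which is the claim. ∎

The next lemma uses min-wise hashing (Broder, 1997). For a probability measure $Q$, define the overlap $O(B,B')=Q(B\cap B')/Q(B\cup B')$, with $0/0=0$.

**Lemma 10.** *Let $B$ and $B'$ be jointly measurable random sets determined by $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$, respectively. If $\mathbb P(U\in B')\le\eta$ for every fixed point $U$, then $\mathbb E\,O(B,B')\le\eta+4\alpha(k)$.*

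**Proof.** Draw i.i.d. points $U_i\sim Q$ and i.i.d. uniform signs $\sigma_i$, independently of each other and of the data. Let $h(B)$ be the sign $\sigma_i$ of the first $i$ with $U_i\in B$, and zero if there is none. For fixed sets, the mean of $h(B)h(B')$ is $O(B,B')$.

Apply (1) conditionally on $(U_i,\sigma_i)_i$ and then average. This gives $\mathbb E\,O(B,B')\le\mathbb E\,O(B,B'')+4\alpha(k)$, where $B''$ is a copy of $B'$ independent of $B$. Finally, $O(B,B'')\le Q(B\cap B'')/Q(B)$, whose conditional mean given $B$ is at most $\eta$. ∎

### 5.2 Proof of Proposition 1

Let $s_j=2^{-j}$. Put $\psi_0=L_0$, and $\psi_j=L_0-L_{\sqrt3s_j}$ for $j\ge1$. By (4), $|\psi_j|\le\sqrt3\kappa s_j$ for all $j\ge0$, and the following sum telescopes:
$$L_{s_J}(Wx,z)=\sum_{j=0}^J\mathbb E_G\,\psi_j((W+s_jG)x,z).$$
Define $F_j(U)=\int\psi_j(Ux,z)\,\nu(dz)$ and $q_j=r+4^j$. Since $(q_j-1)s_j^2\ge1$, Lemma 8 gives, for every realization of $\nu$,
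$$\sup_{\|W\|\le1}|\nu f_W|\le2\kappa s_J+\sqrt e\sum_{j=0}^J\big(\mathbb E_G|F_j(s_jG)|^{q_j}\big)^{1/q_j}.$$
The $L^r$ norm of the $j$th summand is at most its $L^{q_j}$ norm. By Fubini's theorem, the latter is at most $\sqrt3\kappa s_j\mu(q_j)$. Since $\sqrt{3e}<3$, the result follows. ∎

### 5.3 Proof of Theorem 2

**Proof of part (i).** It suffices to show that $\|\Delta_n\|_r\le C\sqrt r\,\varepsilon_n$ for all $r\ge1$, and to apply Markov's inequality with $r=\log(e/\delta)$. Since $\Delta_n\le2$, we may assume $\sqrt r\,\varepsilon_n\le1$. We use Proposition 1 with $\nu=P_n-P$, together with Lemma 9.

Under Assumption 1, take $2^J\le\sqrt n/\log n<2^{J+1}$. Then
$$\|\Delta_n\|_r\le C\kappa\Big(2^{-J}+\frac{\sqrt r+J+1}{\sqrt n}+\frac{(r+2^J)\log^2n}{n}\Big)\le C\sqrt r\,\varepsilon_n .$$

Under Assumption 2, take $4^J\le n^\gamma<4^{J+1}$. As $1/(1+\gamma)>1/2$, the terms $2^{-j}4^{j/(1+\gamma)}$ grow geometrically. Hence
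$$\|\Delta_n\|_r\le C\kappa\big(2^{-J}+(r/n^\gamma)^{1/(1+\gamma)}\big)\le C\sqrt r\,\varepsilon_n .$$

**Proof of part (ii).** We may assume $p\le1/2$. Let $Q$ be the law of $sG$, with $s$ chosen at the end. Put
$$M=\lceil\log^2n\rceil,\qquad k_j=\lceil n^{1-p/8}\rceil M^j .$$
Let $J$ be the largest index with $k_J\le n/M$. Then $c\log n/\log\log n\le J\le\log n$.

The *level-$j$ blocks* are the intervals $(ik_j,(i+1)k_j]$ contained in $[1,n]$. There are at most $n^{p/8}$ of them. For such a block $I$, define the set of bad matrices
$$B_I=\Big\{U:\ \Big|\frac1{k_j}\sum_{t\in I}L(UX_t,Y_t)-\mathbb EL(UX_0,Y_0)\Big|>\frac{4j+1}{M}\Big\}.$$
By (1), the block average has variance at most $Ck_j^{-p}$. Chebyshev's inequality gives $\mathbb P(U\in B_I)\le CM^2k_0^{-p}$ for every $U$. For large $n$, Lemma 10 then shows that $\mathbb E\,O(B_I,B_{I'})\le n^{-3p/4}$ for nonadjacent blocks $I,I'$ of the same level.

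By Markov's inequality and a union bound, all these overlaps are at most $n^{-p/4}$, except on an event of probability at most $(J+1)n^{-p/4}$. We work outside that event.

If $U$ is bad for a block of level $j+1$, it is bad for at least three of its $M$ sub-blocks, since otherwise its deviation would be at most $(4j+1)/M+4/M$. Two of these sub-blocks are nonadjacent. Writing $\omega_j$ for the largest value of $Q(B_I)$ at level $j$, we obtain
$$\omega_{j+1}\le\binom M2\,n^{-p/4}\cdot2\omega_j\le n^{-p/8}\omega_j .$$
There are fewer than $M^2$ blocks of level $J$, so the union $B$ of their bad sets satisfies
$$Q(B)\le M^2n^{-pJ/8}\le e^{-T},\qquad T=\frac{c\log^2n}{\log\log n}.$$

These blocks cover all but at most $n/M$ indices. Thus for $U\notin B$, the deviation over the whole sample is at most $(4J+3)/M\le7/\log n$. By (4) and Lemma 8 with $q=2$,
$$\Delta_n\le2\kappa s+\frac7{\log n}+2e^{1/(2s^2)}e^{-T/2}.$$
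The number $T$ does not depend on $s$. Take $s=\sqrt{2/T}$, and use $\Delta_n\le2$ on the exceptional event. ∎

### 5.4 Proof of Corollary 3

We use a standard localization argument (compare Sridharan et al., 2008). Let $F$ and $\widehat F$ be the penalized population and empirical risks, and let $W_\lambda$ minimize $F$. Let $\eta$ be the high-probability bound in Theorem 2(i), and put $r=2\eta/\lambda$.

Apply that theorem to the loss $r^{-1}L(W_\lambda x+ru,y)$, treating $(x,y)$ as the label. With probability at least $1-\delta$,
$$|(\widehat F-F)(W)-(\widehat F-F)(W_\lambda)|\le r\eta\qquad\text{whenever }\|W-W_\lambda\|\le r.$$
On the boundary of this ball, strong convexity of $F$ gives $\widehat F(W)-\widehat F(W_\lambda)\ge\lambda r^2-r\eta>0$. Since $\widehat F$ is convex, $\widehat W$ lies in the ball. Therefore $F(\widehat W)-F(W_\lambda)\le r\eta=2\eta^2/\lambda$. ∎

### 5.5 Proof of Proposition 4

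Fix $k\le n$ with $a(k)\le1/e$. Let $P^{(t)}$ be the conditional law of $Z_t$ given $(Z_s)_{s\le t-k}$, and put $\nu=P_n-\frac1n\sum_{t=1}^nP^{(t)}$.

For $|f|\le1$, grouping the indices modulo $k$ writes $\nu f$ as a sum of $k$ martingales. Each has at most $\lceil n/k\rceil$ increments, bounded by $2/n$. Azuma's inequality gives $\|\nu f\|_q\le C\sqrt{qk/n}$. Proposition 1, with $J=\lceil\log_2n\rceil$, yields
$$\mathbb E\sup_{\|W\|\le1}|\nu f_W|\le C\sqrt{k/n}\,\log n .$$

It remains to compare $P^{(t)}$ with $P$. Convolving $\vartheta\mapsto L(\cos\vartheta,y)$ with the Jackson kernel produces a polynomial $\sum_{i\le K}c_i(y)u^i$ with measurable coefficients. On $[-1,1]$ it is bounded by one and lies within $C/K$ of $L(\cdot,y)$. Its Chebyshev coefficients are at most $2$ in absolute value, and the absolute values of the monomial coefficients of the $i$th Chebyshev polynomial sum to at most $3^i$. Hence $\sum_i|c_i(y)|\le3^{K+1}$.

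At $u=Wx$, this polynomial is the inner product of $(W^{\otimes i})_{i\le K}$ and $\Psi(z)=(c_i(y)x^{\otimes i})_{i\le K}$. These vectors have norms at most $\sqrt{K+1}$ and $3^{K+1}$. The vector $A=(P^{(t)}-P)\Psi$ is centered, so (2) gives
$$\mathbb E\|A\|^2=\mathbb E\langle A,\Psi(Z_t)\rangle\le C9^Ka(k).$$
Consequently,
$$\mathbb E\sup_{\|W\|\le1}|(P^{(t)}-P)f_W|\le C/K+C4^K\sqrt{a(k)} .$$
Choosing $K=\lceil\frac18\log(1/a(k))\rceil$, we conclude that
$$\mathbb E\Delta_n\le C\sqrt{k/n}\,\log n+\frac{C}{\log(1/a(k))}.$$
Take $k=\lceil(n/\log^2n)^{1/(1+2\gamma)}\rceil$ under Assumption 2, and $k=\lceil\sqrt n\rceil$ under Assumption 3. ∎

### 5.6 Proof of Proposition 5

The process obeys linear constraints stored in queues that turn over at different speeds. The past can identify a constraint only modulo older ones, and the future only modulo longer-lived ones. This ambiguity makes the process mix even though some constraints persist.

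**Step 1: construction.** Fix an integer $J\ge0$ and positive integers $(h_j)_{j\ge0}$ with $h_0=1$ and $h_{j+1}\le2h_j$. Put
$$d_j=8h_j,\qquad\pi_j=2^{-j}h_j,\qquad D=2+\sum_{j=0}^Jd_j .$$
The sequence $\pi_j\in(0,1]$ is nonincreasing.

For $0\le j\le J$, queue $j$ *ticks* at each time $t\in\mathbb Z$ with probability $\pi_j$, independently over $j$ and $t$. Each tick creates an *item* $i$, which carries an independent uniform vector $w_i\in\mathbb F_2^D$. The items of queue $j$ that are *alive* at time $t$ are those created by its last $d_j$ ticks up to and including $t$. Thus each item is alive on an interval $[s_i,e_i]$, and each tick removes the oldest item of its queue.

Let $\mathcal C_t$ be the span of all vectors alive at time $t$. Given all ticks and vectors, draw the $\widetilde V_t$ independently and uniformly from $\mathcal C_t^\perp$. This process is stationary. We shall prove that its mixing coefficients satisfy, for every $J$,
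$$\widetilde\alpha(k)\le\sum_{j\ge\lfloor\log_2k\rfloor}2\cdot4^j(j+2)e^{-h_j/4}.\tag{6}$$

**Step 2: conditioning on the ticks.** Fix $A\in\sigma(\widetilde V_t,t\le0)$ and $B\in\sigma(\widetilde V_t,t\ge k)$, and let $\mathcal T$ denote all tick times. The variable $\mathbb P(A\mid\mathcal T)$ depends only on the ticks up to time $0$. The variable $\mathbb P(B\mid\mathcal T)$ depends only on the ticks after time $k$, because given $\mathcal T$ the queues at time $k$, listed by age, contain fixed numbers of i.i.d. uniform vectors. These two variables are therefore independent.

Let $\mathcal I_0$ and $\mathcal I_k$ be the sets of items alive at times $0$ and $k$, and put
$$f=\mathbb P\big(A\mid\mathcal T,(w_i)_{i\in\mathcal I_0}\big),\qquad g=\mathbb P\big(B\mid\mathcal T,(w_i)_{i\in\mathcal I_k}\big).$$
Only items in $\mathcal I_0\cap\mathcal I_k$ affect both events. It follows that
$$\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)=\mathbb E\,\mathrm{Cov}(f,g\mid\mathcal T).\tag{7}$$

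**Step 3: Fourier expansion.** Fix $\mathcal T$, and expand $f$ and $g$ in the characters $(-1)^{\sum_i\xi_i\cdot w_i}$. Then
$$\mathrm{Cov}(f,g\mid\mathcal T)=\sum_\xi\widehat f(\xi)\widehat g(\xi),$$
where $\xi\ne0$ and the support $\{i:\xi_i\neq0\}$ is contained in $\mathcal I_0\cap\mathcal I_k$.

For $s\le0$ and $t\ge k$, let $\Omega_{s,t}$ consist of those $\xi$ whose support has $\max s_i=s$ and $\min e_i=t$. Define
$$\mathcal A=\{i:s_i\le s,\ 0\le e_i<t\},\qquad\mathcal B=\{i:s<s_i\le k,\ e_i\ge t\}.$$
Then $\mathcal A\subset\mathcal I_0$, $\mathcal B\subset\mathcal I_k$, and every $\xi\in\Omega_{s,t}$ vanishes on $\mathcal A\cup\mathcal B$.

For each $\xi\in\Omega_{s,t}$, choose an item $i_0$ in its support with $s_{i_0}=s$. All items of $\mathcal A$ are alive throughout $[s,0]$. Hence, for every $S\subset\mathcal A$, the substitution
$$w_{i_0}\mapsto w_{i_0}+\sum_{i\in S}w_i$$
preserves every $\mathcal C_\tau$ with $\tau\le0$, and therefore preserves $f$. It also preserves the uniform measure. Thus $\widehat f(\xi)=\widehat f(\xi^S)$, where $\xi^S$ is obtained from $\xi$ by setting the entries indexed by $S$ equal to $\xi_{i_0}$.

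The map $(\xi,S)\mapsto\xi^S$ is injective. Indeed, $S$ is the part of the support of $\xi^S$ lying in $\mathcal A$, and setting those entries to zero recovers $\xi$. Parseval's identity and $|f|\le1$ give
$$\sum_{\xi\in\Omega_{s,t}}\widehat f(\xi)^2\le2^{-|\mathcal A|}.$$
Likewise, all items of $\mathcal B$ are alive throughout $[k,t]$. Using an item of the support with $e_i=t$, the same argument bounds the corresponding sum for $g$ by $2^{-|\mathcal B|}$. By the Cauchy–Schwarz inequality,
$$\Theta_{s,t}:=\Big|\sum_{\xi\in\Omega_{s,t}}\widehat f(\xi)\widehat g(\xi)\Big|\le2^{-(|\mathcal A|+|\mathcal B|)/2}.$$

**Step 4: counting ticks.** Let $T_j$ be the number of ticks of queue $j$ in $(s,t]$, and suppose that $T_j<d_j$. Each of its ticks in $(0,t]$ then removes an item created before $s$, which belongs to $\mathcal A$. Each of its ticks in $(s,0]$ creates an item still alive at $t$, which belongs to $\mathcal B$. So $|\mathcal A|+|\mathcal B|\ge T_j$.

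Moreover, if $\Omega_{s,t}$ is nonempty, some item is alive on all of $[s,t]$, and its queue has $T_j<d_j$. We obtain two bounds:
$$\Theta_{s,t}\le2^{-T_j/2}+\mathbf 1\{T_j\ge d_j\}\quad\text{for each }j\le J,\qquad\Theta_{s,t}\le\sum_{j=0}^J2^{-T_j/2}.\tag{8}$$
Since $T_j$ is binomial with parameters $t-s$ and $\pi_j$,
$$\mathbb E2^{-T_j/2}\le e^{-\pi_j(t-s)/4},\qquad\mathbb P(T_j\ge d_j)\le2^{-d_j}e^{\pi_j(t-s)}.$$

Now let $j$ be such that $2^j\le t-s<2^{j+1}$, so that $h_j\le\pi_j(t-s)<2h_j$.

- If $j\le J$, the first bound in (8) gives $\mathbb E\Theta_{s,t}\le2e^{-h_j/4}$.
- If $j>J$, every queue ticks with probability at least $\pi_j$, and the second bound gives $\mathbb E\Theta_{s,t}\le(J+1)e^{-h_j/4}$.

There are at most $2\cdot4^j$ such pairs $(s,t)$, and always $t-s\ge k$. Summing and using (7) proves (6).

**Step 5: choice of parameters.** Under Assumption 2, take $h_j=\lceil2^{\gamma j}\rceil$. Then (6) gives $\widetilde\alpha(k)\le C\exp(-ck^\gamma)$. Under Assumption 3, take $h_j=\min\{2^j,\lceil4(p+3)\rceil(j+1)\}$. Then (6) gives $\widetilde\alpha(k)\le Ck^{-p}$.

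In either case there is an integer $q$, independent of $J$, such that $V_t=\widetilde V_{qt}$ satisfies the required assumption. Take the least $J$ with $2^J\ge qn$. Then $D\le Cn^\gamma$ or $D\le C\log^2n$, respectively.

Let $w$ be the newest vector of queue $J$ at time $0$. The expected number of ticks of that queue in $(0,qn]$ is at most $h_J=d_J/8$. With probability at least $7/8$, the vector $w$ therefore stays alive until time $qn$, and is orthogonal to $V_1,\dots,V_n$.

Since $\dim\mathcal C_0^\perp\ge2$, we have $\mathbb P(V^*\ne0)\ge3/4$. The ticks, the uniform vector $w$, and $V^*$ are independent. So with probability at least $\frac78\cdot\frac34\cdot\frac12>\frac14$, the vector $w$ is orthogonal to the sample and not to $V^*$. ∎

### 5.7 Proof of Theorem 6

The upper bounds follow from (3), Theorem 2, Proposition 4, and $\Delta_n\le2$. The lower bound $cn^{-1/2}$ is the classical two-point bound for i.i.d. data, with the absolute loss and labels $\pm1$ of mean $\pm n^{-1/2}$. It applies under all three assumptions. By (3), it remains to prove the other lower bounds for $\mathcal M_n$.

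Take $V$ from Proposition 5. For $\theta\in\mathbb F_2^D$, use the labels $Y_t=(V_t,\theta\cdot V_t)$. Suppose that we have features $X_t=x(V_t)$, predictors $W_\theta$ of norm at most one, and a nonnegative loss such that, for all $\theta,v,u$,
$$L\big(W_\theta x(v),(v,\theta\cdot v)\big)=0,\qquad L(u,(v,0))+L(u,(v,1))=\epsilon .\tag{9}$$
For every $\theta$, the process $(X_t,Y_t)$ inherits the mixing bound of $V$, and the excess risk of a predictor equals its expected loss.

Draw $\theta$ uniformly. If $V^*$ lies outside the span of $V_1,\dots,V_n$, then $\theta\cdot V^*$ is a uniform bit given the labeled sample and $V^*$. On that event every learner has conditional expected loss $\epsilon/2$. Hence $\mathcal M_n(m)\ge\epsilon/8$. It remains to realize (9).

**One output.** We use the familiar representation of a parity as a periodic function of a linear form. Regard $v$ and $\theta$ as vectors in $\{0,1\}^D$, and set
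$$x(v)=v/\sqrt D,\qquad W_\theta=\theta/\sqrt D,\qquad L(u,(v,\sigma))=\mathrm{dist}\big(u,(\sigma+2\mathbb Z)/D\big).$$
Then (9) holds with $\epsilon=1/D$, which gives both lower bounds for $m=1$.

**Many outputs.** Under the stated conditions on $m$, and for large $n$, we have $m/D\ge\max\{2,m^c\}$. Put
$$l=\min\{D,\lfloor\log_2(m/D)\rfloor\},\qquad K=\lceil D/l\rceil,\qquad\epsilon=K^{-1/2}.$$
Split $\theta$ into $K$ strings of at most $l$ bits, and encode each by $\epsilon$ times a standard basis vector of $\mathbb R^{2^l}$. Since $K2^l\le m$, concatenating and padding with zeros gives unit vectors $u_\theta\in\mathbb R^m$. Any two of them are at distance $\epsilon$ in the maximum norm.

Let $x(v)$ be a fixed unit vector $x_0$, and let $W_\theta x=\langle x_0,x\rangle u_\theta$. Define
$$\phi_v(u)=\min\Big\{\epsilon,\ \min_{\theta:\ \theta\cdot v=0}\|u-u_\theta\|_\infty\Big\},\qquad L(u,(v,\sigma))=|\phi_v(u)-\epsilon\sigma| .$$
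This loss is $1$-Lipschitz. We have $0\le\phi_v\le\epsilon$ and $\phi_v(u_\theta)=\epsilon(\theta\cdot v)$, so (9) holds. Finally,
$$\epsilon\ge\sqrt{l/(2D)}\ge c\min\{1,\sqrt{\log m/D}\},$$
and the bounds on $D$ complete the proof. ∎

### 5.8 Proof of Corollary 7

Take $V$ from Proposition 5, and set $Y_t=1$ and $X_t=2^{-1/2}(V_t/\sqrt D,1)$. Given the sample, draw $w$ uniformly from $\mathrm{span}(V_1,\dots,V_n)^\perp$. Then $\mathbb P(w\cdot V^*=1)\ge1/8$.

Let $A(v)\in[0,1]$ be the real inner product of the binary vectors $w$ and $v$, divided by $D$. For $0\le i<D$, the predictor $W_i=\sqrt2(-w/\sqrt D,1+i/D)$ has norm less than $4$, and its hinge loss is $(A-i/D)_+$. Moreover,
$$\frac1D\mathbf 1\{w\cdot v=1\}=A(v)+2\sum_{i=1}^{D-1}(-1)^i\big(A(v)-i/D\big)_+ .$$
The left side vanishes on the sample, while its population mean has expectation at least $1/(8D)$. The coefficients on the right have absolute sum at most $2D$. Therefore
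$$\mathbb E\max_i|\widehat R_n(W_i)-R(W_i)|\ge\frac1{16D^2}\ge\frac c{\log^4n}.\qquad∎$$
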